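# Consensus in User-Centric Split Federated Learning: Sharp Thresholds for the AP-Cluster Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In user-centric split federated learning (UCSFL), models are averaged at each access point (AP) and then over each user's AP cluster. No global average is formed, so information travels only through overlapping clusters. This paper determines how large the clusters must be for all users to learn the same model. We consider $M$ APs and $U=\lambda M$ users placed at random, with each user choosing its $C$ strongest APs. Without shadowing, the threshold for fixed $C\ge2$ is $U=M^{1+1/(3C)}$, and the number of isolated user groups at the threshold has a Poisson limit. For growing clusters and superpolylogarithmic $\lambda$, the critical size is asymptotic to $\ln M/(3\ln\lambda)$. Any fixed amount of log-normal shadowing changes the order of the threshold. With path-loss exponent $\alpha$ and log-gain deviation $\sigma$, the critical load satisfies $\ln\lambda\sim\frac{\alpha^2}{8\sigma^2}\ln^2\!\big(\frac{\ln M}{C}\big)$. Each threshold is proved from both sides.

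## I. Introduction

Cell-free multiple-input multiple-output (CF-MIMO) networks serve each user equipment (UE) from a cluster of nearby APs. The UCSFL framework of Wang *et al.* [1] uses these clusters for learning. Each AP averages the models of its UEs, and each UE receives the average over its APs. The convergence bound in [1] improves with the cluster size. In the experiments there, UEs with different cluster sizes nevertheless reach similar losses, which is attributed to information spreading over successive rounds.

Related aggregation rules occur elsewhere. In [2], clients covered by several edge servers carry information between them, while periodic cloud averaging enforces global agreement. The anchor graphs of [3] use the same two-step averaging matrix for semi-supervised learning.

Whether information reaches every UE is a connectivity question. For a single population of $n$ random points, each joined to its $k$ nearest neighbors, the critical $k$ has order $\ln n$ [4] and a sharp constant [5]. For two populations joined within a fixed radius, connectivity was studied in [6], [7]. The graph in which UEs choose their nearest or strongest APs was studied in [8], which gives degree distributions for lattices and for one-dimensional Poisson APs, and fitted distributions for planar Poisson APs. The work in [9] examined the probability that a typical AP is idle.

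The closest extreme-value result is due to Calka and Chenavier [10]. Among $M$ Poisson–Voronoi cells in a planar region of unit area, the smallest squared circumradius has order $M^{-4/3}$ and is attained by a triangular cell. Our picture of a rare minimal clump of points follows theirs, and their exponent is the formal case $C=1$ of ours. Connectivity, however, requires control of every way of separating the network, including long and thin separations.

To our knowledge, no connectivity threshold is known for this association graph, with or without shadowing. We therefore ask how large the AP clusters must be for two-level aggregation to produce one model. Our contributions are the following.

- For fixed $C$ without shadowing, we find the threshold and the limit law of the number of isolated groups. Each such group is caused by exactly $3C+1$ nearby APs.
- For growing $C$, we find the critical cluster size, including its leading constant.
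- With log-normal shadowing, we find the logarithm of the critical load, including its leading constant. The critical load is no longer polynomial in $M$.

Section II gives the model and Section III formulates the problem. Section IV states the thresholds, Section V discusses them, and Section VI concludes. The main proofs are in the Appendix.

## II. System Model

### A. AP Clustering in a Random CF-MIMO Network

APs and UEs form independent homogeneous Poisson processes on a square torus, with mean totals $M$ and $U=\lambda M$. We call $\lambda\ge1$ the *load*. The large-scale gain between AP $p$ and UE $u$ is $e^{\sigma\xi_{p,u}}|p-u|^{-\alpha}$, where the $\xi_{p,u}$ are independent standard normal variables. This is the form of large-scale fading used in [1].

Put $s=\sigma/\alpha$, a fixed constant. Following [8], the cluster of UE $u$ consists of the $C$ APs with the smallest *effective distance*

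$$|p-u|\,e^{-s\xi_{p,u}}. \tag{1}$$

Clusters stay fixed during training, and they do not depend on the unit of length. We write $L=\ln M$, and "w.h.p." means with probability tending to one as $M\to\infty$. For a planar region, $|\cdot|$ denotes area.

### B. Two-Level Model Aggregation

Discard idle APs. Let $\mathbf B$ be the AP–UE association matrix and $\mathbf D$ the diagonal matrix of AP degrees. The two aggregation steps of [1] multiply the vector of UE models by

$$\mathbf P=C^{-1}\mathbf B^{\mathsf T}\mathbf D^{-1}\mathbf B. \tag{2}$$

This matrix is symmetric, stochastic and positive semidefinite. Moreover, $P_{uv}>0$ exactly when $u$ and $v$ share an AP. We call the connected components of this relation *islands*, and denote their number by $N$.

### C. Convergence Analysis

Whatever the losses, no data outside an island can affect its models. For quadratic losses this is the only obstruction.

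**Proposition 1.** *Let $F_u(w)=\frac12(w-z_u)^2$, and use exact gradients with steps $\eta_t=2/(t+\iota)$, where $\iota\ge1$. Then each UE's model converges to the mean of $z$ over its island.*

*Proof.* The iteration is $\mathbf w_{t+1}=\mathbf P((1-\eta_t)\mathbf w_t+\eta_t\mathbf z)$. In an orthonormal eigenbasis, coordinates with eigenvalue in $[0,1)$ tend to zero because $\eta_t\to0$. Coordinates with eigenvalue $1$ tend to those of $\mathbf z$ because $\sum\eta_t=\infty$. The eigenspace for $1$ consists of the vectors that are constant on islands. ∎

## III. Consensus for UCSFL: Problem Formulation

### A. Consensus

We say that *consensus* holds if $N=1$. In Proposition 1, this is equivalent to all UEs reaching the global optimum for every $\mathbf z$. Like the objective in [1], it is a requirement on the worst UE. When $C=1$, every active AP defines its own island, so we assume $C\ge2$.

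### B. The Minimal Obstruction

Let $Y$ be a set of $3C+1$ planar points in general position. For $p\in Y$, let $D_Y(p)$ be the set of locations whose $C$ nearest points in $Y$ include $p$. Call $p$ *hidden* if $D_Y(p)$ is bounded.

Call $Y$ a *trap* if its set $A$ of hidden points has exactly $C$ elements. For example, $A$ may lie near the center of a regular $(2C+1)$-gon. Let $V_Y$ be the set of locations whose $C$ nearest points are exactly $A$. Let $W_Y$ be the set of locations whose $C$ nearest points include some, but not all, of $A$.

A trap is *active* if $V_Y$ contains a UE and $W_Y$ contains none. With $Y=\{0,y_1,\dots,y_{3C}\}$, define

$$\kappa_C=\frac1{(3C+1)!}\int_{\{Y\text{ is a trap}\}}e^{-|W_Y|}\big(1-e^{-|V_Y|}\big)\,dy_1\cdots dy_{3C}. \tag{3}$$

## IV. Critical Load and Cluster Size: Main Results

### A. Networks Without Shadowing

**Theorem 1.** *Let $s=0$ and fix $C\ge2$. Then $0<\kappa_C<\infty$. If $M\lambda^{-3C}\to\tau\in[0,\infty)$, then*

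$$N-1\ \xrightarrow{d}\ \mathrm{Poisson}(\kappa_C\tau),\qquad \mathbb P(\text{consensus})\to e^{-\kappa_C\tau}, \tag{4}$$

*and w.h.p. every island but one consists of the UEs in $V_Y$ for an active trap $Y$. If $M\lambda^{-3C}\to\infty$, then $N\to\infty$ in probability.*

*Proof.* See Appendices A and C. ∎

**Theorem 2.** *Let $s=0$ and $\ln\lambda/\ln\ln M\to\infty$. Let $C\ge2$ depend on $M$, and fix $\gamma\in(0,1)$. Consensus holds w.h.p. if $3C\ln\lambda\ge(1+\gamma)\ln M$. It fails w.h.p. if $3C\ln\lambda\le(1-\gamma)\ln M$.*

*Proof.* See Appendices A and B. ∎

### B. Networks With Log-Normal Shadowing

**Theorem 3.** *Fix $s>0$ and $\gamma\in(0,1)$. Let $2\le C\le(\ln M)^{1-\gamma}$, and put*

$$\Lambda=\frac1{8s^2}\ln^2\!\Big(\frac{\ln M}{C}\Big). \tag{5}$$

*Consensus holds w.h.p. if $\ln\lambda\ge(1+\gamma)\Lambda$. It fails w.h.p. if $\ln\lambda\le(1-\gamma)\Lambda$.*

*Proof.* See Appendix D. ∎

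## V. Examples and Discussion

The theorems give the following least cluster sizes for consensus w.h.p. Here $\theta>0$ and $0<\beta<1/(8s^2)$ are fixed, with any $\beta>0$ allowed when $s=0$.

| Load $\lambda$ | Without shadowing | With shadowing |
|---|---|---|
| $M^\theta$ | $\max\{2,\lfloor 1/(3\theta)\rfloor+1\}$ | $2$ |
| $e^{\beta(\ln\ln M)^2}$ | $(1+o(1))\dfrac{\ln M}{3\beta(\ln\ln M)^2}$ | $(\ln M)^{1-s\sqrt{8\beta}+o(1)}$ |

For example, $U=M^{1.1}$ requires four APs per UE without shadowing, but only two with it. Shadowing destroys traps, because a distant UE ranks nearly co-located APs in an almost uniformly random order. The obstruction that replaces a trap surrounds a cluster with competing APs at many length scales.

At bounded load, no fixed cluster size gives consensus in either model. Thus, for a fixed association, cluster size alone cannot guarantee that every UE approaches the global optimum.

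These results are asymptotic, and the terms in Theorem 3 grow very slowly. They use a path-loss law without a minimum distance and shadowing that is independent across links. They do not give the sharp cluster size at bounded load, and they do not cover optimized or time-varying associations.

## VI. Conclusion

We determined when two-level aggregation over the strongest APs connects all UEs. Without shadowing, traps of $3C+1$ APs govern the threshold and give a Poisson limit. With log-normal shadowing, the critical load for fixed $C$ falls from $M^{1/(3C)}$ to $\exp\big((1+o(1))(\ln\ln M)^2/(8s^2)\big)$.

## Appendix

We use two standard tools. By the Mecke formula [11], the expected sum of a function over ordered tuples of distinct Poisson points is its integral against the product intensity. By John's theorem [12], every planar convex body contains an ellipse whose concentric double contains the body.

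### A. Structure of the Islands Without Shadowing

In Appendices A–C, $s=0$ and the torus has area $U$. UEs then have intensity $1$ and APs have intensity $1/\lambda$. In this appendix, assume that $2\le C\le L$ and $\ln\lambda/\ln L\to\infty$.

Write $f\lesssim g$ if $f\le(\ln U)^Kg$ for an absolute constant $K$. Such factors are $\lambda^{o(1)}$. Put $\rho=L\sqrt\lambda$.

For a set $A$ of $C$ APs, the *cell* $V(A)$ is the open set of locations whose $C$ nearest APs are $A$. A cell is *blank* if it contains no UE. An AP is *crowded* if another AP lies within $\lambda^{1/4}$ of it. The following hold w.h.p.

- **(G1)** Every disc of radius $\rho$ contains a UE, at least $4L$ APs, and at most $O(L^2)$ APs.
- **(G2)** Every blank cell has area at most $\ln^2U$.
- **(G3)** There is no sequence of $j=\lceil L\rceil$ crowded APs with mutual distances at least $10\rho$ and consecutive distances at most $50\rho$.

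Property (G1) follows from Chernoff bounds on a grid of mesh about $\rho/2$. It implies that cells are convex polygons of diameter at most $2\rho$.

Call a disc of radius $O(\rho L)$ a *window*. A window is isometric to a planar disc. The cells meeting it are cut out by the bisectors of $O(L^4)$ APs, so there are $\lesssim1$ of them. Hence there are $\lesssim M$ cells in all, and a union bound conditional on the APs gives (G2).

The expected number of sequences in (G3) is at most $M(\pi\lambda^{-1/2})^j(2500\pi L^2)^{j-1}=o(1)$.

Lemmas 1–5 are deterministic given (G1)–(G3) and large $M$. Note that the blank area in a window is $\lesssim1$.

**Lemma 1.** *Let $H$ be a convex set of area at most $a$, lying within distance $D$ of $q$. If the bisectors of $(p,q)$ and $(p',q)$ both meet $H$ in segments of length at least $h$, then $|p-p'|\le16aD/h^2$.*

*Proof.* Take two points at distance $h$ on the second segment. By the area bound, both lie within $2a/h$ of the first bisector. The reflections in the two bisectors therefore differ by at most $4a/h$ at these points. Their difference has the complex form $z\mapsto c\bar z+d$, so $|c|\le8a/h^2$. Evaluating at $q$ gives $|p-p'|\le4a/h+8aD/h^2$, and $h\le2D$. ∎

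**Sweeping.** Fix an island, and color its UEs, APs and occupied cells red. Color those of all other islands blue. A *gap of type $(A,B)$* is a segment from a red cell $V(A)$ to a blue cell $V(B)$. Since $A\cap B=\emptyset$, the bisector of every pair in $A\times B$ crosses the gap.

Consider the parallel lines of a strip of width $h$. By Fubini's theorem and Markov's inequality, nine tenths of them have blank length $\lesssim1/h$ in a given window. On such a line, any red point and blue point in the window have a gap of length $\lesssim1/h$ between them.

Suppose that at least half of the lines carry such a gap. There are $\lesssim1$ types, so two lines at distance $\gtrsim h$ carry gaps of the same type $(A,B)$. We call these two gaps a *wall*, and the bisectors of pairs in $A\times B$ its bisectors. The convex hull of the wall has area $\lesssim1$, and each of its bisectors meets the hull in length $\gtrsim h$. If $A\cup B$ lies within $D$ of every point of the wall, Lemma 1 gives

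$$\operatorname{diam}A,\ \operatorname{diam}B\lesssim D/h^2. \tag{6}$$

**Lemma 2.** *All islands except one have diameter $O(\rho L)$.*

*Proof.* Call $x$ *bad* if the closed disc of radius $3\rho$ about $x$ contains UEs from two islands. We claim that a crowded AP then lies within $10\rho$ of $x$.

Suppose not, and color one of the two islands red. Take a red AP $p$ and a blue AP $q$ within $4\rho$ of $x$, and put $h=\lambda^{1/4}/2$. The disc of radius $h$ about $p$ meets only red or blank cells, and the one about $q$ meets only blue or blank cells. Sweep the strip of width $h$ centered on the line $pq$. By (6), some cluster within $6\rho$ of $x$ has diameter $\lesssim\rho/h^2\lesssim1$. Its APs are crowded, a contradiction.

The bad set is a finite union of closed convex lenses. Suppose that a path in it has endpoints more than $30\rho j$ apart. Starting from its first point $x_1$, let $x_{i+1}$ be the last point of the path at distance $30\rho$ from $x_i$. The points $x_1,\dots,x_j$ are mutually at least $30\rho$ apart, so crowded APs near them violate (G3). Each bad component therefore has diameter $O(\rho L)$.

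Fill the holes of these components. The maximal filled sets are finitely many, disjoint, compact and nonseparating, and each lies in a window. Their complement $O$ is therefore connected. For $x\in O$, all UEs within $3\rho$ belong to one island. This island is locally constant in $x$, since some UE lies within $\rho$. Hence it is constant, and we call it the *main* island.

For any other island, the discs of radius $3\rho$ about its UEs avoid $O$. Their union is connected, because UEs sharing an AP are within $2\rho$ of each other. It therefore lies in one filled set. ∎

The main island has diameter of order $\sqrt U$, since $O$ meets every connected set larger than the filled sets. Call the other islands *minor*.

Color a minor island red, and let $I$ be the closure of the union of the cells whose clusters contain a red AP. Cells in $I$ are red or blank, and all other cells are blue or blank. If a red AP $p$ is among the $C$ nearest APs of $x$, then

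$$[p,x]\subset I. \tag{7}$$

Indeed, as the center moves from $x$ to $p$, the discs with $p$ on their boundary shrink.

The *weight* of a tree on APs is the product of its edge lengths. Fix a small $\varepsilon>0$.

**Lemma 3.** *If $|I|>\lambda^\varepsilon$, then some tree on $3C+2$ APs has weight at most $(\ln U)^{O(C)}$.*

*Proof. Step 1: normalization.* Take the largest cell in $I$ and a red AP $p_0$ in its cluster. By (7), their convex hull lies in $I$, and it has area $\gtrsim|I|$. By John's theorem, this hull lies between a rectangle $Q$ and $3Q$. Choose coordinates with $Q=[-R,R]\times[-w,w]$ and $R\ge w$. Then $Rw\le|I|\lesssim Rw$.

In Steps 2 and 3, rescale the axes so that $Q=[-1,1]^2$, and work in a window containing the original $2\rho$-neighborhood of $I$. Now $I$ has area $\lesssim1$, and the blank area is $\lesssim\delta$, where $\delta=1/(Rw)\lesssim\lambda^{-\varepsilon}$.

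*Step 2: opposite walls.* Given a direction $v$, consider the lines parallel to $v$ within distance $1/2$ of the origin. Parametrize each by arc length from its point nearest the origin. At least half of them have blank length $\lesssim\delta$ and length $\lesssim1$ in $I$.

Each such line has a red point with parameter in $[1/4,1/2]$, and a blue point at a larger parameter $\lesssim1$. It therefore has a gap of length $\lesssim\delta$ beyond parameter $1/4$. The same holds on the negative side.

Pigeonholing the pairs of types gives two walls on the same two lines, which are $\gtrsim1$ apart. These walls have the following properties.

1. Each of their bisectors makes an angle $\gtrsim1$ with $v$.
2. Two bisectors of the same wall make an angle $\lesssim\delta$, and stay within $\lesssim\delta$ of each other at distance $\lesssim1$ from the origin.
3. The two walls have no common bisector, since it would cross one sweep line twice.

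*Step 3: a third wall.* Say that walls of types $(A,B)$ and $(A',B')$ *overlap* if $A\cap A'$ and $B\cap B'$ are both nonempty. Overlapping walls have a common bisector.

A vertical sweep gives nonoverlapping walls 1 and 2. Sweep again, parallel to a bisector of wall 1. By properties 1 and 2, neither new wall overlaps wall 1. If both overlapped wall 2, then two bisectors of wall 2 would cross a sweep line at angles $\gtrsim1$ and at points at least $1/2$ apart. This contradicts property 2. We thus have three pairwise nonoverlapping walls, of types $(A_i,B_i)$ for $i=1,2,3$.

*Step 4: distances.* Return to the original metric. Each gap $[x,y]$ of wall $i$, with $x$ red, lies within $\lesssim R$ of $p_0$. So the nearest AP of $x$, which belongs to $A_i$, is within $\lesssim R$ of $x$. All of $B_i$ is closer to $y$ than this AP is, and all of $A_i$ is closer to $x$ than $B_i$ is. Hence all six clusters lie within $\lesssim R$ of $p_0$.

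The first strip has width $R$, and the second has width at least $w$. By (6), the clusters of walls 1 and 2 have diameter $\lesssim1/R$, and those of wall 3 have diameter $\lesssim R/w^2$.

We also claim that $|p-q|\lesssim w$ for $p\in A_i$, $q\in B_i$ and $i=1,2$. The red ends $x,x'$ of the wall are $\gtrsim R$ apart. By (7), the triangle $pxx'$ lies in $I$, so $p$ is within $\lesssim w$ of the line $xx'$. Since the hull of the wall has area $\lesssim1$, both $x$ and $x'$ are within $\lesssim1/R$ of the bisector of $(p,q)$. So is the projection of $p$ onto the line $xx'$, because it lies within $\lesssim R$ of $x$. As $1/R\le w$, the claim follows.

*Step 5: the tree.* Suppose first that $A_1,A_2,B_1,B_2$ are disjoint. Take three of them and two points of the fourth. These points are spanned by $3C-2$ edges of length $\lesssim1/R$ and three edges of length $\lesssim R$.

Otherwise, assume $A_1\cap A_2\ne\emptyset$, so that $B_1\cap B_2=\emptyset$. The remaining case is the same with the letters exchanged. If $B_3$ misses $B_1\cup B_2$, put $i=1$ and $E=B_3$. If $B_3$ meets $B_i$ for some $i\in\{1,2\}$, put $E=A_3$. In both cases, $A_i,B_1,B_2,E$ are disjoint.

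Span $A_i\cup B_1\cup B_2$ by $3C-3$ edges of length $\lesssim1/R$ and two of length $\lesssim w$. Attach one point of $E$ by an edge of length $\lesssim R$, and a second by an edge of length $\lesssim R/w^2$.

Either tree has weight at most $(\ln U)^{O(C)}R^{5-3C}$. Since $R\ge1$ and $C\ge2$, the lemma follows. ∎

**Lemma 4.** *In a planar point set, let $A$ be a subset, and let $I(A)$ be the set of locations whose $C$ nearest points meet $A$. For $p\in A$, let $r_1\le r_2\le\cdots$ be the distances from $p$ to the points outside $A$. Then $r_{2C}\,r_{2C+1}\le4|I(A)|$.*

*Proof.* Let $y_i$ be the corresponding displacement vectors. Consider $x=p+t\theta$ with $|\theta|=1$ and $0<t<r_{2C+1}/2$. Point $i$ is closer to $x$ than $p$ is exactly when $2t\langle\theta,y_i\rangle>r_i^2$.

This fails for all $i>2C$. It also fails for $i=2C$ when $|\langle\theta,y_{2C}\rangle|\le r_{2C}^2/r_{2C+1}$. These directions form a symmetric set of angle at least $4r_{2C}/r_{2C+1}$.

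For one of $\theta$ and $-\theta$, at most $C-1$ of the first $2C-1$ inner products are positive. So $I(A)$ contains sectors of radius $r_{2C+1}/2$ and total angle at least $2r_{2C}/r_{2C+1}$. ∎

By (G1), Lemma 4 applies to AP clusters on the torus.

**Lemma 5.** *For each minor island, one of the following holds.*

- *(a) Some tree on $3C+2$ APs has weight at most $\lambda^{o(C)}$.*
- *(b) Some tree on $4C+2$ APs has weight at most $\lambda^{1/2+O(\varepsilon C)}$.*
- *(c) $|I|\le\lambda^\varepsilon$, and a cluster of the island lies in a set $Y$ of $3C+1$ APs. For some $t>0$, the set $Y$ has diameter at most $2t+8\lambda^{\varepsilon/2}$ and a spanning tree of weight at most $\lambda^{O(\varepsilon C)}/\max(1,t)$.*

*Proof.* By Lemma 3, we may assume $|I|\le\lambda^\varepsilon$. Put $a=4\lambda^\varepsilon$ and take a red cluster $A$. By Lemma 4, each $p\in A$ has its $2C$ nearest APs outside $A$ within distance $\sqrt a$.

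If two of these $2C$-sets are disjoint, join the two stars by an edge of length at most $2\rho$. This gives (b).

Otherwise, $\operatorname{diam}A\le2\sqrt a$. Fix $p\in A$ and put $t=r_{2C+1}$. Let $Y$ consist of $A$ and the $2C+1$ APs outside $A$ nearest to $p$. The star at $p$ has weight at most $(2\sqrt a)^{C-1}r_{2C}^{2C}\,t$. Since $r_{2C}\le\min(\sqrt a,a/t)$, this gives (c). ∎

**Lemma 6.** *For $k\ge2$ and $T\ge1/U$, the expected number of trees on $k$ APs with weight at most $T$ is at most $M\lambda^{1-k}T^2(\ln U)^{O(k)}$.*

*Proof.* Put $\beta=1/\ln U$. Bound the indicator of $\prod|e_i|\le T$ by $(T/\prod|e_i|)^{2-\beta}$, where the $e_i$ are the edge vectors. Each edge contributes $\int_{|z|\le\sqrt U}|z|^{\beta-2}dz=O(\ln U)$, and $T^{-\beta}\le e$. The Mecke and Cayley formulas supply the remaining factor $U\lambda^{-k}k^{k-2}/k!\le M\lambda^{1-k}e^k$. ∎

### B. Proof of Theorem 2

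*Sufficiency.* Enlarging clusters preserves consensus, and $\lfloor L\rfloor$ satisfies the hypothesis for large $M$. We may therefore assume $C\le L$. By Lemmas 5 and 6,

$$\mathbb P(N>1)\le o(1)+M\lambda^{-3C+O(\varepsilon C)}.$$

Since $M\le\lambda^{3C/(1+\gamma)}$, this tends to zero for small $\varepsilon$.

*Necessity.* The following construction works for every $\lambda\ge1$. Put $k=2C+1$. At the center of a square of side $4$, draw a regular $k$-gon of circumradius $1/k$. Draw discs of radius $1/(10k^2)$ about its center and vertices. Require one AP in each vertex disc, $C$ APs and one UE in the central disc, and no other points in the square. This event has probability at least $\lambda^{-3C-1}C^{-O(C)}$.

The UE chooses the central APs. For every unit vector $\theta$, at least $C$ vertices have inner product at least $k^{-1}\sin(\pi/2k)\ge k^{-2}$ with $\theta$. For a central AP $p$, the APs $y$ near these vertices satisfy $\langle\theta,y-p\rangle\ge0.8/k^2$ and $|y-p|\le1.04/k$. They are therefore closer than $p$ to $p+t\theta$ whenever $t\ge1$. No other UE uses $p$, so the central UE is an island.

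There are $\Omega(U)$ disjoint squares. Hence $N$ dominates a binomial variable with mean at least

$$M\lambda^{-3C}C^{-O(C)}. \tag{8}$$

If $3C\ln\lambda\le(1-\gamma)L$, then $C\ln C\le C\ln L=o(L)$. So (8) is at least $M^{\gamma-o(1)}$. ∎

### C. Proof of Theorem 1

The last assertion follows from (8). From now on $\tau<\infty$, and constants may depend on $C$.

*Step 1: at most $C$ points are hidden.* This is a planar form of the hemisphere count associated with Gale [13]. Let $p$ be hidden in a $(3C+1)$-set. In any generic direction, the $C$ foremost points are not hidden, and they lie strictly ahead of $p$. Take the line through $p$ and a nonhidden point $q$, and rotate it slightly about $p$ in each sense. Each open side of the original line must contain $C$ nonhidden points. Together with $q$, this gives $2C+1$ nonhidden points.

*Step 2: $0<\kappa_C<\infty$.* Positivity follows from the construction in Appendix B.

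For a trap, put $I_Y=V_Y\cup W_Y$ and fix $p\in A$. Let $K$ be the convex set of locations closer to $p$ than to every point of $Y\setminus A$. Then $V_Y\subset K\subset I_Y$. After an affine map, $K$ lies between concentric discs of radii $1$ and $2$.

Consider the radii of the concentric disc of radius $3$. Each of the $2C+1$ lines defining $K$ cuts a set of radii of angle at most $2\arccos(1/3)<142^\circ$. The radii cut by at least $C$ lines thus have total angle at most $142^\circ(2C+1)/C\le355^\circ$. On every other radius, the part between distances $2$ and $3$ lies in $I_Y\setminus K\subset W_Y$. Consequently, $|I_Y|\le60|W_Y|$.

If $|I_Y|\le1$, Lemma 4 gives $r_{2C}\le\min(2,4/r_{2C+1})$ for every $p\in A$. Any two $2C$-subsets of $Y\setminus A$ intersect, so $\operatorname{diam}A\le4$. The measure of such traps in (3) is therefore at most a constant times

$$\int_0^\infty\min(2,4/t)^{4C}\,t\,dt<\infty.$$

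By scaling, the traps with $|I_Y|\le a$ have measure $O(a^{3C})$. The integrand in (3) is at most $e^{-|I_Y|/60}$, so $\kappa_C<\infty$.

*Step 3: minor islands come from traps.* Take $\varepsilon$ small. By Lemma 6, w.h.p. cases (a) and (b) of Lemma 5 do not occur. Likewise, w.h.p. all trees on $3C+1$ APs have weight above $\lambda^{-\varepsilon}$, and all trees on $3C+2$ APs have weight above $\lambda^{1/2-\varepsilon}$.

In case (c), it follows that $\operatorname{diam}Y\le\lambda^\eta$, where $\eta$ is a fixed multiple of $\varepsilon$. Call any set of $3C+1$ APs with this diameter bound *tight*. The bound for $3C+2$ APs shows that no further AP lies within $\lambda^{2/5}$ of a tight set. Locations within $\lambda^{1/3}$ of a tight set therefore have their $C$ nearest APs in it.

The triples $(0,y,z)$ with diameter at most $d$ and triangle area at most $b$ have measure $O(bd^2)$. Thus the expected number of tight sets containing a triangle of area below $\lambda^{-6C\eta}$ is $O(M\lambda^{-3C-2\eta})=o(1)$. We may assume that all triangles in tight sets have circumradius at most $\lambda^{O(\varepsilon)}$, and angles with sine at least $\lambda^{-O(\varepsilon)}$.

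For a tight set $Y$, the region $D_Y(p)$ is a union of faces of the arrangement of the bisectors of $(p,q)$, $q\in Y\setminus\{p\}$. The vertices of this arrangement are circumcenters, so bounded faces lie within $\lambda^{O(\varepsilon)}$ of $Y$. Each unbounded face contains a wedge of angle at least $\lambda^{-O(\varepsilon)}$ with apex at a vertex.

Now take a minor island and its set $Y$ from (c). If a red AP in $Y$ were not hidden, the part of its wedge within $\lambda^{1/3}$ of $Y$ would give $|I|\ge\lambda^{2/3-O(\varepsilon)}$. This contradicts (c). By Step 1, the red APs in $Y$ form exactly one cluster $A$, and $Y$ is a trap.

Any UE using an AP of $A$ lies in $I_Y$. Its cluster is red and contained in $Y$, so it equals $A$. The trap is therefore active, and the island consists of the UEs in $V_Y$.

Conversely, each active tight trap gives a distinct minor island. Hence, w.h.p., $N-1$ equals the number $N^*$ of active tight traps with $\operatorname{diam}(Y\cup I_Y)\le\lambda^{1/3}$.

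*Step 4: the Poisson limit.* For fixed $b$, let $N_b$ count active traps with $\operatorname{diam}(Y\cup I_Y)\le b$. Let $\kappa^{(b)}$ be the corresponding part of (3). The Mecke formula gives $\mathbb EN_b=M\lambda^{-3C}\kappa^{(b)}$.

In the $r$th factorial moment, traps at mutual distances above $2b$ contribute $(\tau\kappa^{(b)})^r+o(1)$. Every other term contains a group of at least $3C+2$ APs of bounded diameter. That group contributes a factor $O(M\lambda^{-3C-1})=o(1)$, and each remaining group contributes $O(1)$. Thus $N_b$ converges to $\mathrm{Poisson}(\tau\kappa^{(b)})$.

For large $M$, we have $N^*\ge N_b$ and $\mathbb E(N^*-N_b)\le M\lambda^{-3C}(\kappa_C-\kappa^{(b)})$. Letting $b\to\infty$ and using Step 2 proves (4). ∎

### D. Proof of Theorem 3

Rescale the torus to area $M$, so that APs have intensity $1$ and UEs have intensity $\lambda$. Put $G=L/C\ge L^\gamma$. Every fixed power of $L$ is $e^{o(\Lambda)}$. By Poisson tail bounds, w.h.p.

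$$\text{every unit disc has at most }L\text{ APs, and every disc of radius }L\text{ has an AP.} \tag{9}$$

**Sufficiency.** Condition on APs satisfying (9). Let $d(x)$ be the distance from $x$ to its nearest AP, and put $b=\sqrt{8\ln L}$. For $y\ge0$, we have $\mathbb P(\xi\ge b+y)\le L^{-4}e^{-by}$. So the probability that some AP has effective distance at most $d(x)e^{-sb}$ from a UE at $x$ is at most

$$L^{-4}\sum_q\Big(\frac{d(x)}{|x-q|}\Big)^{b/s}\le L^{-4}\sum_q\min\Big(1,\frac L{|x-q|}\Big)^3=O(1/L). \tag{10}$$

*Step 1: a connected set of APs.* Call $x$ *free* if $d(x)\ge L^{-2}$. Let $p\ne q$ be nearest APs of free points $x,y$ with $|x-y|\le L^{-2}/10$. For every $z$ within $L^{-2}/10$ of $x$, both APs lie within $2d(z)$ of $z$.

Each of them has $\xi>b+(\ln2)/s$ with probability at least $L^{-5}$. Applying (10) to the other APs, a UE at $z$ uses both $p$ and $q$ with probability at least $L^{-10}/2$. The number of UEs using both is thus Poisson with mean at least $\lambda L^{-15}\ge L^2$. By a union bound, w.h.p. every such pair shares a UE. Nearest APs along any path of free points are then connected through shared UEs.

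Call $x$ *roomy* if $d(x)\ge r$, where $r=1/(10\sqrt L)$. By (9), at least $90\%$ of each unit disc is roomy. Two roomy points within distance $4$ are joined by a free path. To see this, shift the segment between them perpendicularly by at most $r/2$. The $O(L)$ nearby APs forbid shifts of total measure $O(1/L)<r$, and the two short end segments are free. Hence the nearest APs of all roomy points are connected to each other.

*Step 2: attaching every other AP.* Fix an AP $p$ that is not nearest to any roomy point. Put $t=e^{-s^2}/(4\sqrt G)$. Let $\mu(x)$ be the expected number of APs with effective distance at most $t$ from a UE at $x$.

By Fubini's theorem and (9), the number of APs within distance $h$ of $x$, averaged over $x$ in a unit disc, is at most $Lh^2$. So the average of $\mu$ over the unit disc about $p$ is at most $Lt^2\,\mathbb Ee^{2s\xi}=C/16$. At least $40\%$ of this disc is therefore roomy and has $\mu(x)\le C/8$.

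Take such an $x$, with nearest AP $q$. By Markov's inequality and (10), with probability at least $1/2$ the APs other than $p,q$ satisfy two conditions. At most $C-2$ of them have effective distance at most $t$, and none has effective distance at most $d(x)e^{-sb}$.

Independently, the events $\xi_q>b$ and $\xi_p\ge s^{-1}\ln(1/t)$ hold together with probability $e^{-(1+o(1))\Lambda}$. A UE at $x$ then uses both $p$ and $q$. The number of UEs attaching $p$ in this way is Poisson with mean at least $\lambda e^{-(1+o(1))\Lambda}\ge L^2$. A union bound connects all APs, and hence all UEs.

**Necessity.** Choose $\eta\in(0,1)$ with $(1-\eta)^2>1-\gamma$, and put

$$n=G^{1-\eta},\qquad k=\lceil4C+\ln^3L\rceil,\qquad r_0=e^{-\ln^3L}.$$

Split the APs into independent Poisson processes $\Phi_1$ and $\Phi_2$ of intensity $1/2$.

*Step 1: a screened cluster.* Consider a disc of radius $\sqrt L$, with its center as origin. Using dyadic annuli, partition $\{r_0\le|x|\le\sqrt L\}$ into $O(n\ln^3L)$ pieces. The piece containing $x$ should have diameter at most $|x|/\sqrt n$ and area $\Omega(r_0^2/n)$. Call $\{|x|\le r_0^2\}$ the *core*. The disc is *successful* if:

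- each piece contains at least $k$ points of $\Phi_1$;
- exactly $C$ points of $\Phi_1$ lie within $r_0$ of the origin, all in the core;
- the core contains a UE.

Success has probability at least $\exp(-O(nk\ln^6L))=M^{-o(1)}$, since $nk=O(LG^{-\eta}\ln^3L)$. Among $\Omega(M/L)$ disjoint discs, w.h.p. one is successful. Choose the first, and let $S$ be its $C$ core points of $\Phi_1$.

Condition on $\Phi_1$ and this choice. The laws of $\Phi_2$ and the shadowing are unchanged. The UEs outside the chosen core form a Poisson process of intensity at most $\lambda$. Since $\lambda r_0^2\to0$, w.h.p. only one UE $u$ lies within $2r_0$ of the origin, and no point of $\Phi_2$ lies there.

*Step 2: $u$ chooses $S$.* W.h.p. all $p\in S$ have $\xi_{p,u}\ge-\ln L$, and hence effective distance below $r_0^{3/2}$. By (9) and Markov's inequality for $e^{3s\xi}$, the expected number of other APs with effective distance below $r_0^{3/2}$ is at most

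$$O(1)\sum_{q\notin S}\frac{r_0^{9/2}}{|u-q|^3}=O(Lr_0^{3/2})=o(1).$$

*Step 3: no other UE uses $S$.* Consider a UE at $x$ with $2r_0\le|x|\le\sqrt L$. Except with probability $e^{-k/8}$, at least $C$ APs in its piece have $\xi\ge0$. An AP of $S$ can then enter its cluster only if $e^{s\xi}\ge\sqrt n/2$. The expected number of such UEs using $S$ is therefore at most

$$\pi\lambda L\Big[e^{-k/8}+Ce^{-\ln^2(\sqrt n/2)/(2s^2)}\Big]. \tag{11}$$

For $|x|>\sqrt L$, put $y=|x|/\sqrt C\ge\sqrt G$. The number of APs of $\Phi_2$ within $\sqrt C\,y^\eta$ of $x$ that have $\xi\ge0$ is Poisson with mean $\pi Cy^{2\eta}/4$. It is at least $C$ except with probability $e^{-cy^{2\eta}}$, for an absolute constant $c>0$. An AP of $S$ then needs $e^{s\xi}\ge y^{1-\eta}/2$. The expected number of these UEs using $S$ is at most

$$2\pi\lambda C\int_{\sqrt G}^\infty\Big[e^{-cy^{2\eta}}+Ce^{-\ln^2(y^{1-\eta}/2)/(2s^2)}\Big]\,y\,dy. \tag{12}$$

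Both (11) and (12) are at most $\lambda\exp\big(-((1-\eta)^2-o(1))\Lambda\big)=o(1)$. Hence w.h.p. $u$ is an island by itself. Other UEs exist w.h.p., so consensus fails. ∎
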